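# WHAT DOES LEARNING WITH A CONSTRAINT CONSERVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When example weights are learned, the model can be kept in step with them by implicit differentiation, which holds the training gradient fixed. Liu et al. (2022) call this learning with a constraint, and make it affordable by replacing the Hessian with its diagonal. We ask which constraint the diagonal update satisfies, and show that generically it satisfies none, even with infinitesimal steps. For a tanh network of any size, arbitrarily small loops in the weights of one example per class steer all the parameters along any curve that avoids a null set. For regularized logistic regression, four weights carry almost any model to almost any other. For least squares, we determine exactly the group of maps produced by weight loops, and prove that small random loops make the model diverge exponentially. Finally, we classify all Hessian-based updates that do keep a constraint. Such an update needs $r(r+1)/2$ numbers from the Hessian to move the model in $r$ directions.

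## 1 INTRODUCTION

Weighting the training examples is a standard remedy for class imbalance, and the weights can be learned on a balanced validation set (Ren et al., 2018; Hu et al., 2019). This requires knowing how the model responds to the weights. Liu et al. (2022) obtain the response from a constraint: the gradient of the weighted training loss stays constant. They differentiate the constraint, replace the Hessian by its diagonal, and use the result repeatedly to move the model as the weights change.

The approximation clearly perturbs the original equation, but some other equation might take its place. This is what happens with damping, which replaces the original problem by a proximal one (Bae et al., 2022). If a deformed constraint survived, the model would still be locally a function of the weights, and the learned weights would explain the learned model. So we ask: *what does the diagonal update conserve, and which models can it reach when the weights return to where they started?*

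We find that a few weights, confined to an arbitrarily small ball, control the entire model. The number of weights needed does not depend on the number of parameters. In binary classification it is two, the smallest number for which path dependence is possible. For least squares we describe the effect of weight loops completely, and show that random loops are enough to make the model diverge. We then determine every function of the Hessian that can replace its inverse without causing path dependence.

Section 2 sets up the problem. Section 3 treats the diagonal update and Section 4 treats general updates. Section 5 discusses earlier work and Section 6 concludes. The formal statements and their proofs are in the Appendix.

## 2 PRELIMINARIES AND NOTATIONS

Let $\theta\in\mathbb R^K$, $K\ge2$, be the model parameter, and write $\partial_k=\partial/\partial\theta_k$. We call $n$ of the training examples *movable*, with losses $f_i$ and weights $w_i$. The other examples have fixed weights and are collected in $f_0$:
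$$\mathcal L_{train}(\theta,w)=f_0(\theta)+\sum_{i=1}^n w_if_i(\theta).\tag{1}$$
Let $F=(\nabla f_1,\dots,\nabla f_n)$, let $H=\nabla^2_\theta\mathcal L_{train}$, and let $D=\mathrm{diag}(D_1,\dots,D_K)$ be the diagonal part of $H$.

**Learning With a Constraint.** Differentiating $\nabla_\theta\mathcal L_{train}=c$ gives $\dot\theta=-H^{-1}F\dot w$. The update of Liu et al. (2022, Eq. 9) is
$$\theta'=\theta-D^{-1}F\,(w'-w).\tag{2}$$
To separate the effect of the diagonal from discretization error, we study its small-step limit
$$\dot\theta=-D(\theta,w)^{-1}F(\theta)\,\dot w.\tag{3}$$
Eq. 2 is the Euler scheme for Eq. 3, so it follows any compact trajectory of Eq. 3 as accurately as desired when the steps are small.

**Weight Loops.** Solving Eq. 3 along a piecewise smooth weight path *transports* the model. A *loop* is a path that starts and ends at a given weight vector $w^0$ with positive entries. Throughout, $W$ is an arbitrarily small open ball around $w^0$ whose closure consists of positive weights.

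Moving the $i$-th weight corresponds to the vector field
$$X_i=(-D^{-1}\nabla f_i,\ e_i)\tag{4}$$
on the set of $(\theta,w)$ where $D$ is invertible. Let $\mathrm{Lie}(\theta,w)$ be the span, at $(\theta,w)$, of these fields and their iterated Lie brackets. A point has *full rank* if this span is $\mathbb R^{K+n}$.

## 3 WHAT THE DIAGONAL UPDATE CAN REACH

### 3.1 Classification

The mechanism is easiest to see when $C$ movable examples share one input and carry the $C$ different labels. Let $p$ be the vector of predicted probabilities at this input. Adding $sp$ to the weights does not move the model, because the score has mean zero. It does change $D_k$ into $D_k+sa_k$, where $a_k$ is the Fisher information of $\theta_k$ at the input.

The response of the $k$-th parameter to a further change of weights is therefore proportional to
$$\frac1{D_k+sa_k}.\tag{5}$$
When their poles are distinct, these $K$ functions of $s$ are linearly independent. Thus the single dial $s$ lets us address every parameter separately. Lemma 1 makes this precise and shows that the weights can be restored afterwards. Analyticity then removes the assumption of a shared input.

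The outcome is Theorem 1 in Appendix A.2. Take a fully connected tanh network of any depth and widths, with generic training inputs and one movable example per class. **Loops in $W$ make the model follow any continuous curve outside a proper analytic set, to any accuracy and with exact endpoints.** In particular, no nonconstant $C^1$ function of $(\theta,w)$ is conserved, even locally. The same holds for every analytic classifier satisfying a mild non-redundancy condition.

For a deep network the exceptional set may separate the parameter space, since it contains the points where some $D_k$ vanishes. For ridge-regularized logistic regression this obstacle disappears. Theorem 2 shows that **two movable examples per class connect any two models outside a set of codimension at least two.** With the exact Hessian, every loop would return the model to its starting point.

### 3.2 Least Squares and Random Weights

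Let $f_i=\frac12r_i^2$ with $r_i(\theta)=x_i^T\theta-y_i$, and let $f_0$ be a convex quadratic. Transport is now an affine map, and the transports along loops form the *holonomy group*. Since
$$\mathrm{tr}(D^{-1}\dot H)=\tfrac{d}{dt}\log\det D,\tag{6}$$
every loop preserves volume in parameter space. Also, the displacement of the model is linear in the residuals $r_i$.

Theorem 3 in Appendix A.3 shows that these are the only restrictions. Two weights connect any two models that do not fit both movable examples exactly. With $n\ge K+1$ generic examples, **the holonomy group consists of all volume-preserving, orientation-preserving affine maps.**

Knowing the group lets us treat loops that nobody has designed. Theorem 4 shows that **independent random loops in $W$ make $|\theta|$ grow exponentially, almost surely.** This remains true for Eq. 2 with fine steps, and when each loop is followed by a sufficiently small gradient step on $\mathcal L_{train}$.

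## 4 UPDATES THAT KEEP A CONSTRAINT

One may hope that a better approximation avoids these effects. Consider any smooth rule $P$ that replaces the inverse Hessian:
$$\dot\theta=-P(H)F\dot w.\tag{7}$$
Theorem 5 in Appendix A.4 shows that the rule is path independent if and only if
$$P(H)=(A+BH)^{-1}B\tag{8}$$
for constant matrices $A$ and $B$. The conserved constraint is then
$$A\theta+B\,\nabla_\theta\mathcal L_{train}=c.\tag{9}$$
Taking $B=I$ and $A=\lambda I$ gives damping. Taking $B$ to be a coordinate projection and $A=I-B$ gives an exact solve on a fixed subset of the parameters.

The classification also gives the cost of a constraint. A path-independent rule of rank $r$ must depend on at least $r(r+1)/2$ numbers computed from $H$. An invertible rule therefore needs the whole Hessian, which excludes all proper block-diagonal and banded approximations. A path-independent rule that reads only the diagonal has rank at most one.

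## 5 RELATED WORK

Two lines of work are relevant, one on *approximate responses* and one on *Lie brackets of updates*.

**Approximate Responses.** The constant-gradient constraint appears in Liu et al. (2022) and, for influence functions, in Schioppa et al. (2023). Bae et al. (2022) identify the problem that damped Gauss–Newton influence solves. We ask their kind of question about the diagonal update, and Theorem 5 lists all rules $P(H)$ for which it has a path-independent answer. Hong et al. (2025) study the errors caused by curvature approximations. Shang et al. (2026) bound accumulated error in sequential unlearning with Newton corrections. Ivanova & Ablin (2023) find a different failure of joint weight and model updates, namely sparse weights. These works do not describe the models reachable by weight loops.

**Lie Brackets of Updates.** Shamir & Yomdin (1988) use brackets to decide whether a robot arm driven by a generalized inverse Jacobian returns to its configuration after a closed task path. We borrow this viewpoint. Marcotte et al. (2023) count conservation laws of gradient flow by Lie rank. Yi & You (2026) classify such laws for deep architectures, and also obtain local reachability by reweighting a fixed data set. They too prove generic rank from a single witness and separate directions by distinct poles. Their dynamics is gradient training. Ours approximates an integrable system with $n$-dimensional leaves, and full rank is reached with a number of examples independent of the network size.

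The closest result to Theorem 5 is by Lee & Toner (2026). They characterize order-invariant online learners with a data-independent preconditioner, and derive the scalar Riccati equation $g'=-g^2$ for the natural-gradient learning rate. Theorem 5 treats preconditioners that depend on the weighted data through the Hessian, which their setting excludes.

## 6 CONCLUSION

The diagonal approximation generically removes the constraint altogether, so the final weights do not determine the final model. The Hessian-based updates that keep a constraint are exactly those in Eq. 8.

Our results concern the map from weight paths to models. We do not claim that validation descent selects these loops, and we do not dispute the accuracy reported by Liu et al. (2022). We give no bound on the length of the loops. Quantitative versions, ReLU networks, and crossing the exceptional set of Theorem 1 remain open.

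## A APPENDIX

### A.1 Classical Results Used

**(F1) Chow–Rashevskii.** If every point of a connected open set has full rank, any two of its points are joined inside it by finitely many integral curves of the fields $\pm X_i$ (Jurdjevic, 1997).

**(F2) Hermann–Nagano.** For analytic fields, $\dim\mathrm{Lie}$ is constant along such curves (Jurdjevic, 1997).

**(F3) Analytic holonomy.** The holonomy group of an analytic connection over a ball is a connected Lie group. Its Lie algebra is spanned by the curvature and its iterated covariant derivatives at the base point (Kobayashi & Nomizu, 1963, Ch. II).

**(F4) Furstenberg.** Let $M_1,M_2,\dots$ be bounded i.i.d. matrices whose support generates a dense subgroup of $SL_K(\mathbb R)$, $K\ge2$. Then $\frac1m\mathbb E\log|M_m\cdots M_1v|$ converges to a positive constant, uniformly over unit vectors $v$ (Furstenberg, 1963; Bougerol & Lacroix, 1985, Part A, Ch. III).

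### A.2 Controllability of Classifiers

**Definition 1.** *A classifier with $C$ classes has logits $z(x,\theta)\in\mathbb R^C$ that are real analytic on $\mathbb R^d\times\mathbb R^K$, probabilities $p=\mathrm{softmax}(z)$, and loss $-\log p_y$. If $C\ge3$, each logit has its own additive bias among the parameters. If $C=2$, the first logit has such a bias and the second logit is zero.*

**Definition 2.** *Let*
$$a_k(x,\theta)=\sum_c(\partial_kp_c)^2/p_c=\mathrm{Var}_{c\sim p}(\partial_kz_c).$$
*A classifier is twin-free if, for each $k\ne l$, there is a $\theta$ at which $a_k(\cdot,\theta)$ and $a_l(\cdot,\theta)$ are linearly independent functions of $x$.*

**Lemma 1.** *Suppose $n=C$, the movable examples have a common input $x$ and labels $1,\dots,C$, and $f_0$ is smooth. Let $(\theta,w)\in\mathbb R^{K+C}$ be a point where every $a_k>0$ and the numbers $D_k/a_k$ are nonzero and distinct. Then $(\theta,w)$ has full rank.*

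*Proof.* On $\mathbb R^C$ use the inner product $\langle u,v\rangle=\sum_cu_cv_c/p_c$. Put $q_k=\partial_kp$. Then $a_k=\langle q_k,q_k\rangle$, and $q_k$ lies in $S=\{u:\sum_cu_c=0\}$, the orthogonal complement of $p$. For $u\in\mathbb R^C$,
$$X_u:=\sum_cu_cX_c=\Big(\sum_k\frac{\langle q_k,u\rangle}{D_k}e_k,\ u\Big).$$
In particular $Y:=\sum_cp_cX_c=(0,p)$, and its flow is $\psi_s(\theta,w)=(\theta,w+sp(\theta))$. Since $\sum_c\partial_k^2p_c=0$, we have $\sum_cp_c\partial_k^2f_c=a_k$. Hence
$$D_k\circ\psi_s=D_k+sa_k.\tag{10}$$
For constant $u$, the pullback of $X_u$ at our point is therefore
$$\psi_s^*X_u=(0,u)+\sum_k\frac{\langle q_k,u\rangle}{D_k+sa_k}\,(e_k,\,-sq_k).\tag{11}$$
Its derivatives at $s=0$ are the brackets $\mathrm{ad}_Y^jX_u$. They lie in $\mathrm{Lie}(\theta,w)$, because $Y$ is a smooth combination of the $X_c$. Eq. 11 is rational in $s$, so all its values, its residues and its limit at infinity lie in $\mathrm{Lie}(\theta,w)$.

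The poles are distinct. For $u=q_k$, the residue at $s=-D_k/a_k$ has $\theta$-component $e_k$. The limit at infinity is $(0,u-\Pi u)$, where
$$\Pi u=\sum_k\frac{\langle q_k,u\rangle}{\langle q_k,q_k\rangle}\,q_k.$$
It remains to show that $I-\Pi$ is invertible. We have $\Pi p=0$ and $\Pi S\subseteq S$. If $C=2$, then $S$ is a line on which $\Pi$ is multiplication by $K\ne1$. If $C\ge3$, the bias of class $c$ has $q_k=p_c(e_c-p)$. Keeping only these terms gives, for $0\ne u\in S$,
$$\langle u,\Pi u\rangle\ge\sum_c\frac{u_c^2}{p_c(1-p_c)}>\langle u,u\rangle.$$
So $1$ is not an eigenvalue of $\Pi$. ∎

**Theorem 1.** *Take a twin-free classifier and $N\ge C+1$ training examples with fixed labels. Let one example of each class be movable, give the others fixed positive weights, and fix $w^0$. For Lebesgue almost every choice of the $N$ inputs, there is a proper analytic subset $Z\subset\mathbb R^K$ such that the following hold.*

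*(a) For every continuous curve $\gamma:[0,1]\to\mathbb R^K\setminus Z$, every $\epsilon>0$ and every $W$, some loop in $W$ transports $\gamma(0)$ to $\gamma(1)$. After a change of time, the model is within $\epsilon$ of $\gamma(t)$ for all $t$.*

*(b) A $C^1$ function on an open subset of $\{\det D\neq0\}$ that is constant along all solutions of Eq. 3 is locally constant.*

*Proof.* Let $\ell$ be a positive combination of the losses of a nonempty set of examples. We first show that neither $\partial_k\ell$ nor $\partial_k^2\ell$ vanishes identically as a function of the inputs and $\theta$. If $\partial_k^2\ell\equiv0$, then the nonnegative function $\ell$ is affine in $\theta_k$, so $\partial_k\ell\equiv0$. If $\partial_k\ell\equiv0$, setting all inputs equal gives $(p-\pi)^T\partial_kz\equiv0$, where $\pi$ is the weighted label distribution. The output biases move $p$ over the open simplex without changing $\partial_kz$. Hence all entries of $\partial_kz$ agree and $a_k\equiv0$, contrary to twin-freeness.

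Finitely many nonzero analytic functions have a common non-root. We can therefore choose $\theta$ and the non-movable inputs so that every $d_k:=\partial_k^2f_0(\theta)$ is nonzero and the functions $a_k(\cdot,\theta)$ are pairwise independent. Then choose $x$ so that all $a_k$, and all $d_ka_l-d_la_k$ with $k\ne l$, are nonzero. Give the movable examples this input. At $w=0$ we have $D_k=d_k$, so Lemma 1 applies.

Thus some $K+C$ iterated brackets have nonzero determinant there. Multiplying this determinant by a power of $\det D$ gives a nonzero analytic function $\Xi$ of the inputs, $\theta$ and $w$, defined everywhere. The first paragraph also shows that $\det D(\theta,w^0)$ is a nonzero analytic function of the inputs and $\theta$. So for almost all inputs, $\Xi$ is not identically zero in $(\theta,w)$ and $\det D(\cdot,w^0)\not\equiv0$. Fix such inputs. The full-rank points are then open and dense. By (F1), a conserved function has zero differential at these points, which proves (b).

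Next choose $\theta^0$ with $D(\theta^0,w^0)$ invertible. The map
$$(\theta,t)\mapsto e^{t_1X_1}\cdots e^{t_CX_C}(\theta,w^0)$$
is a local diffeomorphism at $(\theta^0,0)$, so its image contains a full-rank point. By (F2), some $(\theta,w^0)$ has full rank. Take a bracket determinant that is nonzero there, clear its denominators, and multiply by $\det D$. Let $Z$ be the zero set of the resulting function at $w=w^0$.

Every point $(\gamma(t),w^0)$ has full rank. Divide the curve into short arcs, each contained in a ball of full-rank points that has diameter less than $\epsilon$ and lies in $\mathbb R^K\times W$. Joining the ends of each arc by (F1) proves (a). ∎

Eq. 10 also holds when $D$ is the diagonal of the weighted Gauss–Newton or empirical Fisher matrix, with or without constant damping. Those diagonals are not identically zero, by the first paragraph of the proof. Hence Theorem 1 holds for them too.

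**Lemma 2.** *Every fully connected tanh network with biases in all layers is twin-free.*

*Proof.* A parameter $k$ is an edge $u\to v$, where $u$ is an input coordinate, a hidden unit or the constant $1$. Let $h_u$ be the value of $u$ and $b_v$ the bias of $v$. Then $a_k=h_u^2s_v$, where $s_v=\mathrm{Var}_p(\partial z/\partial b_v)$.

Fix a class $c$, with $c=1$ if $C=2$. Set the non-bias weights into hidden units and into logit $c$ to $1$, and those into the other logits to $0$. If $v$ is hidden or $v=c$, then $s_v=p_c(1-p_c)\delta_v^2$ with $\delta_v=\partial z_c/\partial b_v>0$. For the other output units, $s_v=p_v(1-p_v)>0$.

Along $x=x^0+t\mathbf 1$, all input coordinates, all hidden preactivations and $z_c$ have positive derivative. Their values at $t=0$ can be prescribed through $x^0$ and the biases. Let $l$ be another edge $u'\to v'$. We make $a_k/a_l$ nonconstant in $t$.

- Suppose $u\ne u'$. By symmetry, assume $u$ is not the constant. Arrange $h_u=0\ne h_{u'}$ at $t=0$. The ratio has an isolated zero.
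- Suppose $u=u'$ and one of $v,v'$ is hidden. By symmetry, assume $v$ is hidden and $v'$ is not in an earlier layer. If $v'$ is an output, take $c=v'$. Arrange that $v$ has the only nonzero hidden preactivation at $t=0$. Now $\delta_v$ is the slope $\tanh'$ at $v$ times a polynomial in the slopes at later units, while $\delta_{v'}$ is a polynomial in the slopes at units other than $v$. Since $\tanh''$ vanishes exactly at $0$, we get $\dot\delta_v\ne0=\dot\delta_{v'}$ at $t=0$.
- Suppose $u=u'$ and $v,v'$ are both outputs, so $C\ge3$. Take $c=v$. Then $p_{v'}=\kappa(1-p_v)$ for a constant $\kappa\in(0,1)$. The ratio equals $p_v/[\kappa(1-\kappa+\kappa p_v)]$, which is strictly increasing in $p_v$. ∎

**Theorem 2.** *Consider binary logistic regression, $z=(\theta^T(x,1),0)$. Let $f_0$ be $\frac\lambda2|\theta|^2$, $\lambda>0$, plus the losses of any fixed examples with positive weights. Let $m\ge2$ examples of each class be movable. For almost all movable inputs and every $w^0$, there is a closed set $Z$, covered by countably many submanifolds of codimension $m$, such that any two models outside $Z$ are joined by a loop in any $W$. If $m>K$, then $Z$ is empty.*

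*Proof.* For $w\ge0$ we have $D\succeq\lambda I$, and $F$ is bounded. So transport along any path of nonnegative weights is a diffeomorphism of $\mathbb R^K$. Let $Z(w)$ be the closed set of $\theta$ for which $(\theta,w)$ does not have full rank. By (F2), transport maps $Z(0)$ onto $Z:=Z(w^0)$. We bound $Z(0)$ by a dimension count in the style of Sontag (2002).

Group the movable examples into $m$ pairs with opposite labels, and let $\xi_j$ be the two inputs of pair $j$. On the slice where the other weights vanish, the fields of pair $j$ do not involve the other movable inputs. If these fields have full rank on their slice at $(\theta,0)$, they generate all $\theta$-directions, and so $\theta\notin Z(0)$.

For every $\theta$, the functions $a_k=p_1p_2\,(x,1)_k^2$ are pairwise independent, and $\partial_k^2f_0>0$. Lemma 1 thus provides, for each $\theta$, a bracket determinant $\Xi(\theta,\xi)$ of a pair at $w=0$ that is not identically zero in $\xi$.

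If $\theta\in Z(0)$, then $\Xi(\theta,\cdot)$ vanishes at each $\xi_j$, to finite order by analyticity. So some $\xi$-derivative $\Xi_j$ of $\Xi$, possibly of order zero, satisfies
$$\Xi_j(\theta,\xi_j)=0,\qquad\nabla_\xi\Xi_j(\theta,\xi_j)\ne0,\qquad j=1,\dots,m.$$
These conditions define a submanifold of codimension $m$ in the space of $(\theta,\xi_1,\dots,\xi_m)$, and there are countably many choices of the $\Xi_j$. Apply Sard's theorem to the projections of these submanifolds onto the inputs. For almost all inputs, $Z(0)$ is covered by countably many submanifolds of codimension $m$, and is empty if $m>K$.

Since $m\ge2$, the complement of $Z$ is path connected. We conclude by (F1) as in Theorem 1. ∎

### A.3 Holonomy and Divergence for Least Squares

**Definition 3.** *In the setting of Section 3.2, let $G$ be the group of maps $\theta\mapsto\theta+\sum_ir_i(\theta)v_i$, with $v_i\in\mathbb R^K$, whose Jacobian determinant is $1$.*

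**Theorem 3.** *Let $n\ge2$. Suppose all entries $x_{ik}$ are nonzero and, for each $i\ne j$, the $K$ numbers $|x_{ik}/x_{jk}|$ are distinct. Then the holonomy group of every $W$ is $G$. In particular, any two models at which $(r_1,\dots,r_n)\ne0$ are joined by a loop in $W$.*

*Proof.* **Step 1: reduction to two weights.** Eq. 3 reads $\dot\theta=-\sum_i\dot w_ir_iD^{-1}x_i$, with $D_k=d_k+\sum_iw_ix_{ik}^2$ and constants $d_k\ge0$. The residuals satisfy a homogeneous linear system, so the displacement is linear in the initial residuals. Eq. 6 and Liouville's formula then show that the holonomy group lies in $G$.

Let $E=\bigcap_ix_i^\perp$. The linear part of $\theta\mapsto\theta+\sum_ir_iv_i$ fixes $E$ pointwise. The endomorphism it induces on $\mathbb R^K/E$ is an affine, surjective function of $(v_i)$. Since $SL(\mathbb R^K/E)$ is connected, so is $G$. It therefore suffices to compare Lie algebras.

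The Lie algebra of $G$ consists of the fields $\sum_ir_iv_i$ with $\sum_ix_i^Tv_i=0$. It is spanned by those in which at most two $v_i$ are nonzero. Absorbing the other weights into $d_k$, we may assume $n=2$. The vectors $x_1,x_2$ are independent, so after translating $\theta$ we may also assume $y_1=y_2=0$.

Put $X=(x_1,x_2)$. From now on we complexify all spaces, and $\perp$ refers to the bilinear product. The algebra to be obtained is
$$\mathfrak g=\{VX^T:\ V\in\mathbb C^{K\times2},\ \mathrm{tr}(X^TV)=0\}.$$
The map $\pi(VX^T)=X^TV$ is a Lie algebra homomorphism onto $\mathfrak{sl}_2$.

**Step 2: curvature.** The connection matrices are $\Omega_i=D^{-1}x_ix_i^T$. Direct computation gives
$$R=\partial_{w_1}\Omega_2-\partial_{w_2}\Omega_1+[\Omega_1,\Omega_2]=\Gamma\,(x_1x_2^T-x_2x_1^T),\tag{12}$$
where $\Gamma$ is diagonal with entries $\Gamma_k=D_k^{-1}\sum_{l\ne k}x_{1l}x_{2l}/D_l$.

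Let $\mathfrak h(w)$ be the span of $R$ and its iterated covariant derivatives, where $\nabla_iM=\partial_{w_i}M+[\Omega_i,M]$. This is defined for all complex $w$ with $\det D\ne0$. If $T(t)$ is transport along a segment with direction $\nu$, then $\frac d{dt}(T^{-1}MT)=T^{-1}(\nabla_\nu M)T$. Taylor expansion, applied in both directions, shows that transport conjugates the spaces $\mathfrak h(w)$ onto one another. This holds along complex paths too.

By (F3), for positive $w$ the space $\mathfrak h(w)$ is the complexified holonomy algebra, so it lies in $\mathfrak g$. Its dimension is constant. Hence it suffices to prove $\mathfrak h(w)=\mathfrak g$ at one positive $w$.

Let $\kappa_k=x_{2k}/x_{1k}$. As $w_1\to\infty$,
$$w_1^2\,x_1^T\Gamma x_1\to(K-1)\sum_k\kappa_k,\qquad w_1^2\,x_1^T\Gamma x_2\to\Big(\sum_k\kappa_k\Big)^2-\sum_k\kappa_k^2.$$
The $\kappa_k$ are real and nonzero, so these limits are not both zero. Up to sign, $x_1^T\Gamma x_1$ and $x_1^T\Gamma x_2$ are entries of $\pi(R)$. Thus $\pi(R)\ne0$ for generic $w$. Since the $\kappa_k^2$ are distinct, for generic $w$ and each $i$ the numbers $D_k/x_{ik}^2$ are also distinct. Fix a positive $w$ with both properties, and write $\mathfrak h=\mathfrak h(w)$.

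**Step 3: complex loops.** Replace $w_1$ by $w_1+t$ with $t\in\mathbb C$. Then $D_k=x_{1k}^2(t-t_k)$ with distinct nonzero $t_k$. Put $Q(t)=\prod_k(t-t_k)$. The transport equation gives $\dot r_1=-r_1Q'/Q$, and so
$$r_1(t)=\frac{r_1(0)Q(0)}{Q(t)},\qquad\dot\theta_k=-\frac{r_1(0)Q(0)}{x_{1k}(t-t_k)Q(t)}.\tag{13}$$
A loop around $t_j$ alone therefore acts as $I+v_jx_1^T$, where
$$(v_j)_k=-2\pi\mathrm i\,Q(0)\operatorname*{Res}_{t=t_j}\frac1{x_{1k}(t-t_k)Q(t)}.$$
Since $r_1(t)$ is single valued, $v_j\in x_1^\perp$.

We claim that the $v_j$ span $x_1^\perp$. Suppose $\mu^Tv_j=0$ for all $j$. Then
$$\varphi(t)=\frac1{Q(t)}\sum_k\frac{\mu_k/x_{1k}}{t-t_k}$$
has zero residues. Its poles have order at most two, and it is $O(t^{-K-1})$ at infinity. Its primitive vanishing at infinity is thus rational, has at most simple poles at the $t_k$, and is $O(t^{-K})$. Such a function equals $-\alpha/Q$ for a constant $\alpha$. Hence $\varphi=\alpha Q'/Q^2$, which gives $\mu=\alpha x_1$ and proves the claim.

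**Step 4: the algebra.** Let $N=v_jx_1^T$, so that $N^2=0$. By Step 2, conjugation by $I+N$ and by $I-N$ preserves $\mathfrak h$. Subtracting the two conjugations gives $[N,\mathfrak h]\subseteq\mathfrak h$. By Step 3 and its counterpart for $w_2$, the space $\mathfrak h$ is normalized by every $vx_i^T$ with $v\in x_i^\perp$, $i=1,2$.

The span of these matrices contains $\ker\pi$, and its image under $\pi$ contains both off-diagonal matrix units. So they generate $\mathfrak g$, and $\mathfrak h$ is an ideal of $\mathfrak g$. Since $\pi(R)\ne0$ and $\mathfrak{sl}_2$ is simple, $\pi(\mathfrak h)=\mathfrak{sl}_2$. Choose $M\in\mathfrak h$ with $\pi(M)$ invertible. For $VX^T\in\ker\pi$ we have $[VX^T,M]=V\pi(M)X^T$, so $\ker\pi\subseteq\mathfrak h$. Hence $\mathfrak h=\mathfrak g$.

For the last assertion, choose a pair $i\ne j$ such that $(r_i,r_j)\ne0$ at both models. The group acts on $(r_i,r_j)$ through all of $SL_2(\mathbb R)$, so we can match these residuals. The remaining difference lies in $x_i^\perp\cap x_j^\perp$. It is removed by a map $\theta\mapsto\theta+r_iv$ or $\theta\mapsto\theta+r_jv$ with $v$ in that subspace. ∎

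**Theorem 4.** *In Theorem 3, suppose also that $r_1,\dots,r_n$ span all affine functions on $\mathbb R^K$. In round $t$, draw $\zeta_t,\zeta_t'$ uniformly from $W$, independently of each other and of the past. Let $g_t$ be transport around the triangle $w^0\to\zeta_t\to\zeta_t'\to w^0$. There are $\delta,\chi>0$ such that every adapted sequence with*
$$|\theta_t-g_t(\theta_{t-1})|\le\delta\,(1+|\theta_{t-1}|)\tag{14}$$
*satisfies $\liminf_t\frac1t\log|\theta_t|\ge\chi$ almost surely, from any starting point.*

Eq. 14 covers Eq. 2 with sufficiently fine steps, because the Euler maps are affine and converge uniformly over the triangles. It also allows a sufficiently small gradient step in each round.

*Proof.* Here $G$ consists of all affine maps of determinant $1$. Retracing a segment undoes its transport, so transport around a polygonal loop is a product of triangle transports. Polygons approximate piecewise smooth loops. By Theorem 3, products of triangle transports are therefore dense in $G$. Each triangle transport lies in the support of $g_t$, and this support is compact.

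Let $M_t$ be the linear part of $g_t$. By (F4), fix $m$ such that $\mathbb E\log|M_m\cdots M_1v|\ge3$ for all unit $v$. Put $\eta_t=\log|M_{t+m}\cdots M_{t+1}v_t|$, where $v_t=\theta_t/|\theta_t|$, or $v_t=e_1$ if $\theta_t=0$. These variables are uniformly bounded, and $\mathbb E[\eta_t\mid\mathcal F_t]\ge3$, where $\mathcal F_t$ is the history through round $t$. By compactness and Eq. 14, there is $\rho_0>0$ such that, for all small $\delta$,
$$|\theta_t|\ge\rho_0\quad\Longrightarrow\quad\log|\theta_{t+m}|\ge\log|\theta_t|+\eta_t-1.\tag{15}$$

Azuma's inequality and a union bound give a constant $b>0$ such that, with probability at least $1/2$ given $\mathcal F_t$,
$$\sum_{i<j}\eta_{t+im}\ge2j-b\quad\text{for all }j.$$
Put $\rho_1=\rho_0e^b$. If $|\theta_t|\ge\rho_1$, then on this event Eq. 15 gives $|\theta_{t+jm}|\ge\rho_0e^j$ for all $j$, by induction. One round multiplies $1+|\theta|$ by at most a constant, so the intermediate times obey the same bound up to constants. Hence the event $\mathcal E=\{\liminf_t\frac1t\log|\theta_t|\ge1/m\}$ occurs.

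By density, some product of $m'$ triangle transports maps the ball $\{|\theta|\le\rho_1\}$ into $\{|\theta|>\rho_1+1\}$. This is an open condition, so any $m'$ consecutive rounds satisfy it with a fixed probability $\beta>0$. Decrease $\delta$ so that the error accumulated in $m'$ rounds from this ball is less than $1$. Then $\mathbb P(\mathcal E\mid\mathcal F_t)\ge\beta/2$ for every $t$. Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$, and we take $\chi=1/m$. ∎

### A.4 Classification of Path-Independent Updates

**Definition 4.** *Let $\mathcal U$ be a connected open set of symmetric positive definite matrices. A smooth rule $P:\mathcal U\to\mathbb R^{K\times K}$ is path independent if the following holds for every least squares problem with two movable weights. From any point with $H\in\mathcal U$, all sufficiently short loops return the model to its start under Eq. 7.*

**Theorem 5.** *A rule is path independent if and only if it has the form of Eq. 8, with $A+BH$ invertible on $\mathcal U$. In that case:*

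*(a) Eq. 9 is conserved for all smooth losses and any number of weights, as long as $H\in\mathcal U$.*

*(b) $P$ has constant rank $r$. If $P$ factors through $C^1$ maps $\mathcal U\to\mathbb R^m\to\mathbb R^{K\times K}$, then $m\ge r(r+1)/2$.*

*(c) If $P$ depends only on the diagonal of $H$, then $r\le1$.*

*Proof.* If Eq. 8 holds, then along Eq. 7,
$$\tfrac d{dt}(A\theta+B\nabla_\theta\mathcal L_{train})=(A+BH)\dot\theta+BF\dot w=0.$$
This gives (a). By the implicit function theorem, Eq. 9 locally determines $\theta$ from $w$, so the rule is path independent.

Conversely, path independence makes the fields $(-r_iPx_i,\,e_i)$, $i=1,2$, commute. Put $S_i=dP[x_ix_i^T]+Px_ix_i^TP$. The $\theta$-component of their bracket is
$$r_1S_2x_1-r_2S_1x_2.$$
Any $H\in\mathcal U$ and any $x_1,x_2$ occur in some problem, by taking small weights and a suitable $f_0$. The labels can be chosen so that $r_1=1$ and $r_2=0$ at a given model. Hence $S_2x_1=0$ for all $x_1,x_2$. Rank-one matrices span the symmetric matrices, so
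$$dP[E]=-PEP\quad\text{for every symmetric }E.\tag{16}$$

Fix $H_0\in\mathcal U$, and set $B=P(H_0)$, $A=I-BH_0$ and $M=A+BH$. The matrix $Q=MP-B$ vanishes at $H_0$ and satisfies $dQ=-Q\,dH\,P$. By uniqueness for linear equations along paths, $Q=0$ on $\mathcal U$. Then $dM=B\,dH=MP\,dH$ with $M(H_0)=I$, so $M$ is invertible throughout $\mathcal U$. This proves Eq. 8, and $r=\operatorname{rank}B$.

For (b), write $P=UV^T$ at a given point, with $U,V\in\mathbb R^{K\times r}$ of rank $r$. By Eq. 16, $dP$ has the same rank as $E\mapsto V^TEU$. The adjoint of this map sends $J\in\mathbb R^{r\times r}$ to the symmetric part of $VJU^T$. Its kernel embeds in the antisymmetric matrices with columns in the range of $V$, a space of dimension $r(r-1)/2$. So $dP$ has rank at least $r^2-r(r-1)/2=r(r+1)/2$. By the chain rule, this rank is at most $m$.

For (c), let $u_k$ be the columns and $v_k^T$ the rows of $P$. Taking $E=e_ke_l^T+e_le_k^T$ in Eq. 16 gives $u_kv_l^T+u_lv_k^T=0$ for all $k\ne l$. Suppose two columns $u_k,u_l$ are independent. Then $v_k=v_l=0$. For any other $j$, the relation for the pair $(k,j)$ gives $u_kv_j^T=0$, so $v_j=0$. Thus $P=0$, a contradiction. ∎
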